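\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}
\newcommand{\oK}{\overline K}
\newcommand{\oV}{\overline V_0}
\newcommand{\oP}{\overline P}

\begin{document}

\title{\Large The sharp condition for double convergence of discrete optimal control problems governed by an elliptic variational inequality with an arbitrary Dirichlet portion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the piecewise linear finite element approximation of a family of distributed optimal control problems governed by an obstacle problem in a polyhedral Lipschitz domain of $\mathbb R^n$. The heat transfer coefficient $\alpha$ acts on a boundary portion $\Gamma_1$ which is only assumed to have positive measure. For quasi-uniform meshes we find all the sequences $(h,\alpha)\to(0,\infty)$ along which the discrete optimal controls and states converge, for every $\Gamma_1$, to those of the Dirichlet limit problem. They are given by $\alpha=O(1/h)$ if $n\ge3$, and by $\alpha=O(h^{-N})$ for some $N$ if $n=2$. For any other sequence there is a single open portion for which every bounded nonnegative function appears, along a subsequence, as a spurious heat transfer coefficient on the rest of the boundary. For a given portion, the limits in $h$ and $\alpha$ commute under a Wiener condition, which is also necessary if the heat flux is nonnegative.
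\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded polyhedral Lipschitz domain with boundary $\Gamma$ and surface measure $\sigma$. By a \emph{portion} we mean a Borel set $\Gamma_1\subset\Gamma$ with $\sigma(\Gamma_1)>0$, and we put $\Gamma_2=\Gamma\setminus\Gamma_1$. As in \cite{BT,OT}, the temperature $u$ is formally described by
\begin{gather}
u\ge0,\quad -\Delta u\ge g,\quad u(\Delta u+g)=0\quad\text{in }\Omega,\\
-\partial_nu=\alpha(u-b)\ \text{ on }\Gamma_1,\qquad -\partial_nu=q\ \text{ on }\Gamma_2,
\end{gather}
with a source $g\in H$, a flux $q\in Q$ and constants $\alpha,b>0$. Here
\[
V=H^1(\Omega),\quad H=L^2(\Omega),\quad Q=L^2(\Gamma_2),\quad R=L^2(\Gamma_1),
\]
\[
K_+=\{v\in V:v\ge0\},\qquad K=\{v\in K_+: v=b\text{ a.e. on }\Gamma_1\},
\]
and $a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx$. Precisely, the state of $g$ is the function $u\in K_+$ such that
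\begin{equation}\label{VI}
a(u,v-u)+\alpha(u-b,v-u)_R\ge(g,v-u)_H-(q,v-u)_Q\quad\forall v\in K_+ .
\end{equation}
Given $M>0$, problem $(P_\alpha)$ consists in minimizing over $g\in H$ the cost
\begin{equation}\label{cost}
\frac12\|u\|_H^2+\frac M2\|g\|_H^2 .
\end{equation}
A minimizer together with its state is called an \emph{optimal pair}.

Let $V_h$ be the space of continuous piecewise affine functions on a regular (conforming and shape-regular) family of simplicial meshes of maximal diameter $h$. Replacing $K_+$ in \eqref{VI} by $K$, by $K_{+h}=K_+\cap V_h$ or by $K_h=K\cap V_h$ defines the problems $(P)$, $(P_{h\alpha})$ and $(P_h)$, respectively. All integrals are computed exactly.

Boukrouche and Tarzia \cite{BT} proved that $(P_\alpha)$ converges to $(P)$. Olguin and Tarzia \cite{OT} placed the four problems in a commutative diagram, whose diagonal is the convergence of $(P_{h\alpha})$ to $(P)$ with no relation between $h$ and $\alpha$. Such diagrams are also known for variational equalities \cite{T} and for hemivariational inequalities \cite{BOT}. The four problems make sense for every portion, but these proofs need finite element approximations which keep the value $b$ on $\Gamma_1$. They are available when $\Gamma_1$ is a union of mesh faces, as is implicit in \cite{OT} and assumed in \cite{BOT}.

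We ask the following question: \emph{along which paths through the diagram is the hypothesis $\sigma(\Gamma_1)>0$ alone enough for double convergence?} A \emph{path} is a sequence $(h_j,\alpha_j)\to(0,\infty)$; we always take $h\le1/4$ and $\alpha\ge3$. Put
\[
c(r)=r^{n-2}\quad(n\ge3),\qquad c(r)=1/|\log r|\quad(n=2),
\]
which is the order of the capacity of a small ball of radius $r$. For quasi-uniform meshes, the answer is that these paths are exactly those with
\begin{equation}\label{A}
\sup_j\frac{c(h_j)}{c(1/\alpha_j)}<\infty .
\end{equation}
This means that $\alpha_jh_j$ is bounded if $n\ge3$, and that $\alpha_j\le h_j^{-N}$ for some $N$ if $n=2$. Thus $\alpha=h^{-100}$ gives the right limit for every portion in the plane, whereas $\alpha=|\log h|/h$ fails for some open portion in $\mathbb R^3$.

The classical theory of the boundary penalty method \cite{Ba,BE} relates $\alpha$ to $h$ in order to obtain rates for regular solutions. It is also known that the limit of a joint penalization and discretization depends on density properties of the constraint set \cite{HRR}, and that a restricted penalty can avoid a wrong limit, as in the plate paradox \cite{BaT}. To our knowledge, neither the sufficiency of polynomial growth in the plane nor the necessity of \eqref{A} has been obtained before. Our counterexamples use many small discs, an idea from the homogenization of perforated domains \cite{CM,DM}. There the additional term in the limit is produced by the capacity of the holes. Here the capacity of the discs tends to zero, and the term is produced by the mesh.

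In Section 2 we collect the tools and prove the properties of optimal pairs which allow us to tell different limits apart. In Section 3 we identify the two iterated limits for an arbitrary portion (Theorem \ref{iter}), prove convergence under \eqref{A} (Theorem \ref{suff}), construct the spurious limits (Theorem \ref{wrong}) and deduce the characterization (Theorem \ref{main}). Uniqueness of the discrete optimal control, left open in \cite{OT}, is not needed: all the results hold for any choice of discrete optimal pairs.

\section{Properties of the continuous and discrete problems}

The capacity of $A\subset\mathbb R^n$ is the infimum of $\|\psi\|^2_{H^1(\mathbb R^n)}$ over the functions with $\psi\ge1$ a.e. in a neighbourhood of $A$, and ``q.e.'' means outside a set of capacity zero. We fix a bounded extension operator $V\to H^1(\mathbb R^n)$ and use quasi-continuous representatives. The following facts about $v\in H^1(\mathbb R^n)$ are classical \cite[Chapters 2, 5, 6 and Theorem 9.1.3]{AH}.

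\begin{itemize}
\item[(C1)] Capacity is countably subadditive, $\capa(B_r)\le Cc(r)$ for $r\le1/2$, and $\capa(A)\le\|v\|^2_{H^1(\mathbb R^n)}$ if $v\ge1$ q.e. on $A$.

\item[(C2)] For q.e. $x\in\Gamma$, the trace of $v$ satisfies
\[
r^{1-n}\int_{\Gamma\cap B_r(x)}|v-v(x)|^2\,d\sigma\to0\quad\text{as }r\to0 .
\]

\item[(C3)] $v=0$ q.e. on a compact set $Z$ if and only if $v$ is a limit in $H^1(\mathbb R^n)$ of functions in $C_c^\infty(\mathbb R^n\setminus Z)$.

\item[(C4)] Let $A^w$ be the set of points $x$ with $\int_0^1r^{1-n}\capa(A\cap B_r(x))\,dr=\infty$. Then $v=0$ q.e. on $A$ if and only if $v=0$ q.e. on $A^w$. Moreover $A^w$ is, up to capacity zero, the zero set of some function in $H^1(\mathbb R^n)$.
\end{itemize}

Property (C2) follows from the scaled trace inequality, because both $r^{-n}\int_{B_r(x)}|v-v(x)|^2$ and $r^{2-n}\int_{B_r(x)}|\nabla v|^2$ tend to zero q.e. It shows that the values of $v$ q.e. on $\Gamma$ depend only on its trace. Property (C4) expresses that $A^w$ is the fine closure of $A$ up to capacity zero, and that finely closed sets are quasi-closed. Since the trace maps $V$ into $L^p(\Gamma)$ for some $p>2$, there is $s>0$ such that, for Borel sets $A\subset\Gamma$,
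\begin{equation}\label{small}
\sigma(A)\le C\capa(A),\qquad \|v\|_{L^2(A)}\le C\sigma(A)^s\|v\|_V .
\end{equation}

Let $F$ be the support of the measure $\sigma|_{\Gamma_1}$, and define
\[
V_0=\{v\in V:v=0\text{ a.e. on }\Gamma_1\},\qquad \oV=\{v\in V:v=0\text{ q.e. on }F\},
\]
\[
\oK=\{v\in K_+:v-b\in\oV\}\subset K .
\]
The bar refers to the closed set $F$, not to a closure in $V$. Both subspaces are closed, and if one of them contains $w$, it contains every $v\in V$ with $|v|\le|w|$. Considering $b+|v|$, we see that $K=\oK$ if and only if $V_0=\oV$.

We use a positive interpolation operator $\pi_h:V\to V_h$ of the type introduced in \cite{CN}. Let $\omega_x$ be the union of the simplices containing the vertex $x$. If $x\in\Omega$, then $\pi_hv(x)$ is the mean of $v$ on the largest ball centred at $x$ and contained in $\omega_x$. If $x\in\Gamma$, it is the mean on $\omega_x$. This operator preserves constants and pointwise bounds. The local Poincar\'e and trace inequalities give
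\begin{equation}\label{interp}
\|\pi_hv\|_V\le C\|v\|_V,\qquad \|v-\pi_hv\|^2_{L^2(\Gamma)}\le Ch\|\nabla v\|^2_{L^2(\Omega_h)},
\end{equation}
where $\Omega_h=\{x\in\Omega:\dist(x,\Gamma)\le2h\}$. For smooth $v$, the gradient of $v-\pi_hv$ is $O(h)$ outside $\Omega_h$ and $O(1)$ in $\Omega_h$. By density, $\pi_hv\to v$ in $V$ for every $v\in V$.

All our problems have a common form. Let $\mathcal C\subset K_+$ be closed and convex with $b\in\mathcal C$, let $0\le\gamma\in L^\infty(\Gamma)$, and assume that $\mathcal C\subset K$ or that $\gamma\ge1$ on $\Gamma_1$. Put
\[
\Phi(v)=\int_\Gamma\gamma(v-b)^2d\sigma\quad(v\in\mathcal C),\qquad\Phi(v)=\infty\quad(v\notin\mathcal C).
\]
In \emph{problem $[\mathcal C,\gamma]$} we minimize \eqref{cost}, the state of $g$ being the unique minimizer of
\[
\mathcal E(v)=\tfrac12a(v,v)+\tfrac12\Phi(v)-(g,v)_H+(q,v)_Q .
\]
Thus $(P_\alpha)=[K_+,\alpha\chi_{\Gamma_1}]$, $(P_{h\alpha})=[K_{+h},\alpha\chi_{\Gamma_1}]$, $(P)=[K,0]$ and $(P_h)=[K_h,0]$. We add the problems
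\[
(\oP)=[\oK,0],\qquad (P^\beta)=[K,\beta]\quad\text{for }0\le\beta\in L^\infty(\Gamma).
\]
Formally, $(P^\beta)$ is $(P)$ with the condition $-\partial_nu=q+\beta(u-b)$ on $\Gamma_2$.

\medskip\noindent\textbf{Definition.} For a fixed portion, we write $[\mathcal C_k,\gamma_k]\to[\mathcal C,\gamma]$ if the corresponding functionals converge in the sense of Mosco \cite{Mo}:
\begin{itemize}
\item[(M1)] if $v_k\rightharpoonup v$ in $V$, then $\Phi(v)\le\liminf\Phi_k(v_k)$;
\item[(M2)] for each $v\in\mathcal C$ there are $v_k\to v$ in $V$ with $\limsup\Phi_k(v_k)\le\Phi(v)$.
\end{itemize}
By a diagonal argument, it suffices to check (M2) on a dense subset of $\mathcal C$.

\begin{lemma}\label{mosco}
Every problem $[\mathcal C,\gamma]$ has an optimal pair. If $[\mathcal C_k,\gamma_k]\to[\mathcal C,\gamma]$, then any sequence of optimal pairs of these problems is relatively compact in $H\times V$, and its cluster points are optimal pairs of $[\mathcal C,\gamma]$.
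\end{lemma}

\begin{proof}
Let $g_k\rightharpoonup g$ in $H$, and let $u_k$ be the state of $g_k$ in the $k$-th problem. We have
\[
a(v,v)+\Phi_k(v)\ge a(v,v)+\|v-b\|_R^2\ge\lambda_1\|v-b\|_V^2
\]
with $\lambda_1>0$ independent of $k$. Hence $\mathcal E_k(u_k)\le\mathcal E_k(b)$ bounds $u_k$ in $V$. If $u_k\rightharpoonup u$ along a subsequence, then (M1) and (M2) give
\[
\mathcal E(u)\le\liminf\mathcal E_k(u_k)\le\limsup\mathcal E_k(u_k)\le\mathcal E(v)\quad\forall v\in\mathcal C .
\]
So $u$ is the state of $g$, and $\mathcal E_k(u_k)\to\mathcal E(u)$. The linear terms converge and the other two are lower semicontinuous. Therefore $a(u_k,u_k)\to a(u,u)$, and the whole sequence converges to $u$ strongly in $V$.

For a constant sequence of problems, this shows that the cost $J$ is weakly lower semicontinuous. It is coercive, so it has a minimizer. Now let $g_k$ be optimal for the cost $J_k$. Since $J_k(g_k)\le J_k(0)\le C$, every subsequence has a further subsequence with $g_k\rightharpoonup g$, and along it
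\[
J(g)\le\liminf J_k(g_k)\le\limsup J_k(g_k)\le\lim J_k(f)=J(f)\quad\forall f\in H.
\]
Thus $g$ is optimal. The choice $f=g$ gives $\|g_k\|_H\to\|g\|_H$, so $g_k\to g$ in $H$.
\end{proof}

Different state systems could have the same optimal control. The next two lemmas exclude this for $(P)$ and $(\oP)$ when $q\ge0$. The convexity argument is due to Mignot \cite{Mi} (see also \cite{BT}). For the removal of the multiplier at the optimum, compare \cite{CW}.

\begin{lemma}\label{unique}
Let $\mathcal C$ be one of the sets $K_+$, $K$, $\oK$.

a) Problem $[\mathcal C,\gamma]$ has a unique optimal pair $(g,u)$, and $u\not\equiv b$.

b) If two such problems, with the same $M$, have the same optimal control, then they have the same optimal state.
\end{lemma}

\begin{proof}
Write $\mathcal C=K_+\cap(b+W)$, where $W$ is $V$, $V_0$ or $\oV$, and put
\[
\mathcal A(v,z)=a(v,z)+\int_\Gamma\gamma(v-b)z\,d\sigma+(q,z)_Q .
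\]
The state $u\in\mathcal C$ of $g$ is characterized by $\mathcal A(u,v-u)\ge(g,v-u)_H$ for all $v\in\mathcal C$. Call $v\in\mathcal C$ a supersolution for $g$ if $\mathcal A(v,z)\ge(g,z)_H$ whenever $0\le z\in W$. The state is a supersolution, and
\begin{equation}\label{comp}
u\le v\quad\text{for every supersolution }v.
\end{equation}
Indeed, for $z=(u-v)_+$ we have $u-z\in\mathcal C$. Hence $\mathcal A(u,z)\le(g,z)_H\le\mathcal A(v,z)$, that is, $a(z,z)+\int_\Gamma\gamma z^2d\sigma\le0$, and $z=0$.

By \eqref{comp}, the state of a convex combination of controls lies between $0$ and the same combination of their states. So the cost is strictly convex, and the optimal pair is unique.

For $0\le\varphi\in W$ and $t>0$ let $\varphi_t=\min(\varphi,u/t)$. Then $u-t\varphi_t\in\mathcal C$ and $a(u,\varphi_t)\ge\int_{\{t\varphi<u\}}\nabla u\cdot\nabla\varphi$. Since $\nabla u=0$ a.e. on $\{u=0\}$, we obtain
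\begin{equation}\label{trunc}
\mathcal A(u,\varphi_t)\le(g,\varphi_t)_H,\qquad a(u,\varphi)\le\liminf_{t\to0}a(u,\varphi_t).
\end{equation}
Taking $\varphi\in C_c^\infty(\Omega)$ we find $g\le-\Delta u\le g\chi_{\{u>0\}}$. Thus $g'=-\Delta u$ belongs to $H$, $|g'|\le|g|$, and $u\in H^2_{loc}(\Omega)$.

The functional $\Lambda(z)=\mathcal A(u,z)-(g',z)_H$ vanishes on $H_0^1(\Omega)$. Take smooth functions $0\le\eta_i\le1$, equal to $1$ near $\Gamma$ and tending to $0$ at each point of $\Omega$. For $v\in\mathcal C$ we have $u+\eta_i(v-u)\in\mathcal C$, so
\[
\Lambda(v-u)=\Lambda(\eta_i(v-u))\ge(g-g',\eta_i(v-u))_H\to0 .
\]
Hence $u$ is also the state of $g'$. If $g$ is optimal, it follows that $g=g'=-\Delta u$.

Let $(g,u)$ be optimal, and let $\zeta\in H^2(\Omega)$ have compact support in $\Omega$, with $u+\zeta\ge0$. For $0\le t\le1$, replacing $(g,u)$ by $(g-t\Delta\zeta,u+t\zeta)$ changes neither $\Lambda$ nor $\Lambda(v-u)$. So $u+t\zeta$ is the state of $g-t\Delta\zeta$, and optimality gives
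\begin{equation}\label{first}
(u,\zeta)_H-M(g,\Delta\zeta)_H\ge0 .
\end{equation}
Let $\varphi\in C_c^\infty(\Omega)$, $0\le\varphi\le1$, $\varphi\not\equiv0$. If $u\equiv b$, then $g=0$ and $\zeta=-b\varphi$ contradicts \eqref{first}. This completes a). If $(g,u_1)$ and $(g,u_2)$ are optimal for two problems, we use $\zeta=\varphi(u_2-u_1)$ for the first and $-\zeta$ for the second. The sum is $-\int_\Omega\varphi(u_1-u_2)^2\ge0$, which proves b).
\end{proof}

We denote the optimal pairs of $(P)$ and $(\oP)$ by $(g_{op},u_{op})$ and $(\bar g_{op},\bar u_{op})$.

\begin{lemma}\label{differ}
If $q\ge0$ and $K\ne\oK$, then $u_{op}\ne\bar u_{op}$ and $g_{op}\ne\bar g_{op}$.
\end{lemma}

\begin{proof}
By \eqref{comp}, replacing $g_{op}$ by $\min(g_{op},0)$ does not increase the cost, so $g_{op}\le0$. Then $b$ is a supersolution, and $w=b-u_{op}\ge0$. Since $q\ge0$, \eqref{trunc} gives
\[
a(w,\varphi)\ge0\quad\text{whenever }0\le\varphi\in V_0 .
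\]
In particular $w$ is superharmonic. As $w\not\equiv0$, it is positive a.e. in $\Omega$.

Suppose that $w\in\oV$, and let $0\le v\in V_0$. The functions $v_t=\min(v,tw)$ belong to $\oV$ and tend to $v$ in $H$ as $t\to\infty$. Moreover
\[
a(v_t,v-v_t)=t\,a(w,v-v_t)\ge0,
\]
so $a(v_t,v_t)\le a(v,v)$. Hence $v_t\rightharpoonup v$ in $V$ and $v\in\oV$. This gives $V_0=\oV$, a contradiction. Therefore $u_{op}\notin\oK$, and Lemma \ref{unique} b) finishes the proof.
\end{proof}

\section{Results of convergence and non-convergence}

By Lemmas \ref{mosco} and \ref{unique}, convergence to $(P_\alpha)$, $(P)$, $(\oP)$ or $(P^\beta)$ implies, for all $q$ and $M$, the strong convergence in $H\times V$ of any choice of optimal pairs. We shall often use the following consequence of the compactness of the trace:
\begin{equation}\label{inK}
v_k\in K_+,\quad v_k\rightharpoonup v,\quad\alpha_k\to\infty,\quad\alpha_k\|v_k-b\|_R^2\le C\quad\Longrightarrow\quad v\in K .
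\end{equation}

\subsection{The two iterated limits}

Let $\Gamma_1^*$ be the set of points $x\in\Gamma$ with $\limsup_{r\to0}r^{1-n}\sigma(\Gamma_1\cap B_r(x))>0$. We consider the Wiener condition
\begin{equation}\label{W}
\int_0^1\frac{\capa(\Gamma_1^*\cap B_r(x))}{r^{n-1}}\,dr=\infty\quad\text{for q.e. }x\in F.
\end{equation}
It is a boundary analogue of Keldysh's criterion for the stability of the Dirichlet problem, and its equivalence with $K=\oK$ is obtained in the same way (see \cite[Chapter 11]{AH}).

\begin{theorem}\label{iter}
For every portion and every regular family of meshes:

a) $(P_{h\alpha})\to(P_\alpha)$ as $h\to0$, and $(P_\alpha)\to(P)$ as $\alpha\to\infty$.

b) $(P_{h\alpha})\to(P_h)$ as $\alpha\to\infty$, and $(P_h)\to(\oP)$ as $h\to0$.

c) $K=\oK$ if and only if \eqref{W} holds. In that case $(P_{h\alpha})\to(P)$ along every path. If \eqref{W} fails and $q\ge0$, the two iterated limits have different optimal controls and different optimal states.
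\end{theorem}

\begin{proof}
For the first three limits, (M1) follows from the compactness of the trace and \eqref{inK}. For (M2) we take $\pi_hv$ in the first and constant sequences in the other two.

A continuous function equal to $b$ a.e. on $\Gamma_1$ equals $b$ on $F$. So $K_h\subset\oK$, which gives (M1) for the fourth limit. Given $v\in\oK$, (C3) provides $\varphi_i\in C_c^\infty(\mathbb R^n\setminus F)$ with $v_i=(b+\varphi_i)_+\to v$ in $V$. Since $v_i=b$ near $F$, we have $\pi_hv_i\in K_h$ for small $h$. Therefore
\begin{equation}\label{rec}
\dist_V(v,K_h)\to0\quad\text{as }h\to0,\quad\text{for every }v\in\oK,
\end{equation}
which is (M2).

For $v\in V_0$ we have $|v(x)|^2\sigma(\Gamma_1\cap B_r(x))\le\int_{\Gamma\cap B_r(x)}|v-v(x)|^2d\sigma$. By (C2), and because almost every point of $\Gamma_1$ lies in $\Gamma_1^*$,
\begin{equation}\label{star}
V_0=\{v\in V:v=0\text{ q.e. on }\Gamma_1^*\}.
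\end{equation}
By (C4), this space is $\oV$ if and only if $\capa(F\setminus(\Gamma_1^*)^w)=0$, which is \eqref{W}. In that case \eqref{inK} and \eqref{rec} give (M1) and (M2) along any path. The last assertion is Lemma \ref{differ}.
\end{proof}

\noindent\textbf{Remark 1.} By \eqref{star}, $K=\oK$ whenever $\capa(F\setminus\Gamma_1^*)=0$. This covers finite unions of faces of $\Omega$ and of \emph{discs}, by which we mean open $(n-1)$-dimensional balls contained in a face. The meshes need not fit these sets.

\subsection{Double convergence under condition (\ref{A})}

\begin{theorem}\label{suff}
Let the meshes be regular and let the path satisfy \eqref{A}. Then $(P_{h_j\alpha_j})\to(P)$ for every portion $\Gamma_1$.
\end{theorem}

\begin{proof}
We omit the index $j$. Condition (M1) is \eqref{inK}. By truncation, it suffices to prove (M2) for bounded $v\in K$. Put $w=v-b\in V_0$ and $w_h=\pi_hw$.

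If $n\ge3$, then $b+w_h\in K_{+h}$ tends to $v$, and \eqref{interp} gives
\[
\alpha\|w_h\|_R^2=\alpha\|w_h-w\|_R^2\le C\alpha h\,\|\nabla w\|^2_{L^2(\Omega_h)}\to0 .
\]

Let $n=2$. Call a boundary edge $e$ of the mesh \emph{heavy} if $\sigma(e\cap\Gamma_1)\ge\alpha^{-2}\sigma(e)$. We shall modify $w_h$ so that it vanishes on all the heavy edges. Let $T$ be the triangle with side $e$, and let $m_T$ be the mean of $w$ on $T$. For $p\ge2$,
\begin{equation}\label{Lp}
\Big(\frac1{\sigma(e)}\int_e|w-m_T|^p\,d\sigma\Big)^{1/p}\le C\sqrt p\,\|\nabla w\|_{L^2(T)} .
\end{equation}
This follows by scaling from the trace theorem on a reference triangle, because the embedding $H^{1/2}(\mathbb R)\subset L^p(\mathbb R)$ has norm at most $C\sqrt p$ by the Hausdorff--Young and H\"older inequalities. If $e$ is heavy, the left side of \eqref{Lp} is at least $\alpha^{-2/p}|m_T|$. The choice $p=2\log\alpha$ gives
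\[
m_T^2\le C\log\alpha\;\|\nabla w\|^2_{L^2(T)} .
\]
Let $\omega_e$ be the union of the triangles touching $e$, and $\omega_e'$ the union of those touching $\omega_e$. By Poincar\'e's inequality,
\[
t_e:=\max_{\omega_e}|w_h|\le|m_T|+C\|\nabla w\|_{L^2(\omega'_e)} .
\]
The sets $\omega'_e$ lie within distance $2h$ of $\Gamma$ and have bounded overlap, so
\[
\sum_{e\text{ heavy}}t_e^2\le C\log\alpha\;\|\nabla w\|^2_{L^2(\Omega_h)} .
\]

Each $\omega_e$ lies in a ball of radius $2h$. By (C1) there is $\psi_e\ge0$ with $\psi_e\ge1$ on $\omega_e$ and $\|\psi_e\|_V^2\le C/|\log h|$. Let $z_h$ be the maximum of the functions $t_e\psi_e$ over the heavy edges, or $0$ if there are none. By \eqref{A},
\[
\|z_h\|_V^2\le\sum_{e\text{ heavy}}t_e^2\|\psi_e\|_V^2\le C\,\frac{\log\alpha}{|\log h|}\,\|\nabla w\|^2_{L^2(\Omega_h)}\to0 .
\]
Now define
\[
y_h=(w_h-z_h)_+-(-w_h-z_h)_+,\qquad v_h=b+\pi_hy_h .
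\]
The positive part is continuous on $V$, so $y_h\to w$ and, by \eqref{interp}, $v_h\to v$ in $V$. At each point $y_h$ lies between $0$ and $w_h$. Hence $v_h\in K_{+h}$ and $|v_h-b|\le\|w\|_\infty$. If $e$ is heavy, then $y_h=0$ on $\omega_e$, and so $v_h=b$ on $e$. Only the other edges contribute to the boundary term, and
\[
\alpha\|v_h-b\|_R^2\le\alpha\cdot\alpha^{-2}\sigma(\Gamma)\|w\|_\infty^2\to0 .\qedhere
\]
\end{proof}

\subsection{Spurious limits when condition (\ref{A}) fails}

In the next two lemmas and in Theorem \ref{wrong}, the meshes are quasi-uniform and the path violates \eqref{A}. Passing to a subsequence, we assume that
\[
\kappa_j=c(1/\alpha_j)/c(h_j)\to0 .
\]
A function of $V$ can take the value $b$ on a tiny disc at a very small cost in energy. For a function of $V_h$, a local change of order one costs at least a multiple of $c(h)$. We choose the discs so that paying the boundary term is much more expensive than the first change and much cheaper than the second.

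\begin{lemma}\label{one}
Let $0\le\beta\in L^\infty(\Gamma)$, $\beta\ne0$, and $\delta>0$. For all large $j$ there is a nonempty finite union of discs $D_j$ such that
\begin{equation}\label{imit}
\Big|\,\alpha_j^{1/2}\|w\|_{L^2(D_j)}-\|\beta^{1/2}w\|_{L^2(\Gamma)}\Big|\le\delta\|w\|_V\quad\forall w\in V_{h_j}.
\end{equation}
Moreover $\capa(D_j)\to0$ and $\sup_{x\in D_j}\dist(x,\operatorname{supp}\beta)\to0$.
\end{lemma}

\begin{proof}
We omit the index $j$. Fix $\varepsilon>0$ and define $d$ by $d^{n-1}=\varepsilon c(h)$. Then $d\to0$ and $d/h\to\infty$. Draw a grid of side $d$ in each face of $\Omega$, and keep the open $(n-1)$-dimensional cubes $Y$ which are contained in that face. There are at most $Cd^{1-n}$ of them, and they cover $\Gamma$ except for a set of measure $O(d)$.

Let $\mu_Y=\int_Y\beta\,d\sigma\le\varepsilon\|\beta\|_\infty c(h)$. Let $D_Y$ be the disc concentric with $Y$ such that $\alpha\,\sigma(D_Y)=\mu_Y$, which is empty if $\mu_Y=0$. Its radius is at most $\rho=C_\beta\,d\,\alpha^{-1/(n-1)}$, so $D_Y\subset Y$ for large $j$. The set $D=\bigcup D_Y$ is nonempty for large $j$ and lies within distance $Cd$ of the support of $\beta$. By (C1),
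\[
\capa(D)\le Cd^{1-n}c(\rho)\le C'_\beta(\kappa/\varepsilon)^{1/(n-1)}\to0 .
\]
For $n\ge3$ the second inequality is a direct substitution. For $n=2$ it follows from $\rho\le1/\alpha$.

Let $B_Y\subset\mathbb R^n$ be the ball of radius $nd$ concentric with $Y$. These balls have bounded overlap. Let $w\in V_h$, extended to $\mathbb R^n$, and let $m_Y$ be its mean on $B_Y$. For a.e. $y\in B_Y$ we have the usual potential estimate
\[
|w(y)-m_Y|\le C\int_{B_Y}|\nabla w(z)|\,|y-z|^{1-n}dz .
\]
Each $x\in Y$ lies in a simplex $T\subset B_Y$, whose volume is at least $h^n/C$ by quasi-uniformity. As $w-m_Y$ is affine on $T$,
\begin{align*}
|w(x)-m_Y|&\le\frac C{|T|}\int_T|w-m_Y|\,dy\le C\int_{B_Y}\frac{|\nabla w(z)|}{(h+|x-z|)^{n-1}}\,dz\\
&\le C\,c(h)^{-1/2}\|\nabla w\|_{L^2(B_Y)} .
\end{align*}
The measures $\alpha\sigma|_D$ and $\beta\sigma|_{\bigcup Y}$ both give mass $\mu_Y$ to $Y$. So the $L^2$ norm of $w$ with respect to either of them differs from $(\sum\mu_Ym_Y^2)^{1/2}$ by at most
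\[
C\Big(\sum_Y\frac{\mu_Y}{c(h)}\|\nabla w\|^2_{L^2(B_Y)}\Big)^{1/2}\le C(\varepsilon\|\beta\|_\infty)^{1/2}\|w\|_V,
\]
with $C$ independent of $\varepsilon$. By \eqref{small}, the norm of $\beta^{1/2}w$ on the uncovered part of $\Gamma$ is at most $C\|\beta\|_\infty^{1/2}d^s\|w\|_V$. We obtain \eqref{imit} by choosing first $\varepsilon$ small and then $j$ large.
\end{proof}

We now superpose infinitely many such sets to obtain one fixed portion. Let $\Gamma_0$ be a union of relatively open faces of $\Omega$, possibly empty, whose closure $\overline{\Gamma_0}$ is not all of $\Gamma$.

\begin{lemma}\label{many}
Let $\eta>0$, and let $(\beta_k)$ be any sequence of nonzero nonnegative functions in $L^\infty(\Gamma)$. There are a subsequence $(h_k,\alpha_k)$ of the path and finite unions of discs $E_k$, lying within distance $1/k$ of $\operatorname{supp}\beta_k$, such that $\sum\capa(E_k)<\eta$ and the portion $\Gamma_1=\Gamma_0\cup\bigcup_kE_k$ has the following properties.

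i) For all $w\in V_{h_k}$,
\[
\|\beta_k^{1/2}w\|_{L^2(\Gamma)}\le\alpha_k^{1/2}\|w\|_R+\tfrac1k\|w\|_V .
\]

ii) Every $v\in K$ is the limit in $V$ of functions $v_k\in K_{+h_k}$ with
\[
\alpha_k^{1/2}\|v_k-b\|_R\le\|\beta_k^{1/2}(v_k-b)\|_{L^2(\Gamma)}+\tfrac2k\|v_k-b\|_V .
\]
The subsequence and the portion do not depend on $b$, $q$ or $M$.
\end{lemma}

\begin{proof}
By homogeneity we may take $b=1$. Let $(\varphi_i)$ be dense in $V$. Suppose that $(h_l,\alpha_l)$, $E_l$ and numbers $\theta_l>0$ have been chosen for $l<k$. Put
\[
G_k=\Gamma_0\cup E_1\cup\dots\cup E_{k-1},\qquad K^k=\{v\in K_+:v=b\text{ a.e. on }G_k\},
\]
and let $p_k$ be the projection of $V$ onto the closed convex set $K^k$. By Remark 1 and \eqref{rec}, applied to $G_k$, every element of $K^k$ is a limit of elements of $K^k\cap V_h$ as $h\to0$. If $G_k$ is empty, the same follows by using $\pi_h$.

Apply Lemma \ref{one} with $\beta=\beta_k$ and $\delta=1/k$. We take for $(h_k,\alpha_k)$ and $E_k$ a term of the path and the corresponding union of discs. We choose this term later than the previous ones, and so far along that $E_k$ lies within distance $1/k$ of $\operatorname{supp}\beta_k$ and
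\begin{gather}
\dist_V(p_k\varphi_i,K^k\cap V_{h_k})\le1/k\quad(i\le k),\label{past}\\
\capa(E_k)<2^{-k}\min(\eta,\theta_1,\dots,\theta_{k-1}).\label{capk}
\end{gather}
Then, by \eqref{small}, we choose $\theta_k>0$ such that, for Borel sets $A\subset\Gamma$,
\begin{equation}\label{future}
\capa(A)\le\theta_k\quad\Longrightarrow\quad\alpha_k^{1/2}\|w\|_{L^2(A)}\le\tfrac1k\|w\|_V\quad\forall w\in V.
\end{equation}
This completes the induction.

Property i) follows from \eqref{imit}, since $E_k\subset\Gamma_1$. For ii), let $v\in K$ and let $v_k$ be its nearest point in $K^k\cap V_{h_k}$. Since $K\subset K^k$ and $p_k$ is nonexpansive, \eqref{past} gives $\|v-v_k\|_V\le\|v-\varphi_i\|_V+1/k$ for $i\le k$. Hence $v_k\to v$. The function $v_k-b$ vanishes on $G_k$. On $E_k$ we estimate it by \eqref{imit}. The remaining set $\bigcup_{l>k}E_l$ has capacity at most $\theta_k$ by \eqref{capk}, so \eqref{future} applies there. Adding these estimates gives ii).
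\end{proof}

\begin{theorem}\label{wrong}
Let the meshes be quasi-uniform and let the path violate \eqref{A}. Let $\eta>0$. For each of the following two statements there is a portion $\Gamma_1$, independent of $b,q,M$, for which it holds and $K\ne\oK$. This portion is the union of $\Gamma_0$ and of countably many discs, and $\capa(\Gamma_1\setminus\Gamma_0)<\eta$.

a) For every $0\le\beta\in L^\infty(\Gamma)$ there is a subsequence of the path along which $(P_{h\alpha})\to(P^\beta)$. Along another subsequence $(P_{h\alpha})\to(\oP)$, and here
\[
\oK=\{v\in K_+:v=b\text{ on all of }\Gamma\}.
\]

b) The discs accumulate only on a prescribed compact set $Z\subset\Gamma\setminus\overline{\Gamma_0}$ of positive capacity, and $(P_{h\alpha})\to(\oP)$ along a subsequence of the path.
\end{theorem}

\begin{proof}
In case a) we fix any set $Z$ as in b). In both cases we may assume that $\eta\le\capa(Z)$.

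a) Take a countable set of strictly positive continuous functions on $\Gamma$ which is uniformly dense among the nonnegative ones and contains the positive integers. Apply Lemma \ref{many} to a sequence $(\beta_k)$ in which each of these functions occurs infinitely often.

Given $\beta$, some subsequence of $(\beta_k)$ is uniformly bounded and tends to $\beta$ a.e. Along it, the compactness of the trace gives
\[
\|\beta_k^{1/2}w_k\|_{L^2(\Gamma)}\to\|\beta^{1/2}w\|_{L^2(\Gamma)}\quad\text{whenever }w_k\rightharpoonup w\text{ in }V.
\]
Thus \eqref{inK} and i) give (M1) for the limit $[K,\beta]$, and ii) gives (M2).

Along another subsequence the $\beta_k$ are constants tending to infinity. If $v_k\rightharpoonup v$ and $\liminf\Phi_k(v_k)<\infty$, then i) forces $v=b$ on $\Gamma$, and in particular $v\in\oK$ by (C2). This is (M1) for $(\oP)$, and (M2) is \eqref{rec}. Applying the same argument to the sequences given by \eqref{rec}, we see that every $v\in\oK$ equals $b$ on $\Gamma$.

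b) Let $U_k=\{x\in\Gamma:\dist(x,Z)<1/k\}$ and
\[
X=\{w\in V:\|w\|_V\le1,\ w=0\text{ q.e. on }Z\}.
\]
The set $X$ is compact in $H$. There is $N_k>0$ such that
\begin{equation}\label{Nk}
\|w\|_V\le1,\quad N_k\|w\|^2_{L^2(U_k)}\le1\quad\Longrightarrow\quad\dist_H(w,X)<1/k .
\end{equation}
Otherwise, letting $N_k\to\infty$ for fixed $k$, we would find a weak limit $w\notin X$ with $\|w\|_V\le1$ and $w=0$ a.e. on $U_k$, contrary to (C2).

Apply Lemma \ref{many} with $\beta_k=N_k\chi_{U_k}$. The discs accumulate only on $Z$. Let $v_k\rightharpoonup v$, with $\Phi_k(v_k)$ bounded along a subsequence. Then $v\in K$ by \eqref{inK}. By i), a fixed multiple of $v_k-b$ satisfies the hypotheses of \eqref{Nk} along that subsequence, so $v=b$ q.e. on $Z$. Every point of $F\setminus Z$ lies in the closure of a face of $\Gamma_0$ or of one of the discs, and therefore in $\Gamma_1^*$. By \eqref{star}, $v\in\oK$. This proves (M1) for $(\oP)$, and (M2) is again \eqref{rec}. As in a), it also follows that every $v\in\oK$ equals $b$ q.e. on $Z$.

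It remains to show that $K\ne\oK$ in both cases. There is $\psi$ with $\|\psi\|^2_{H^1(\mathbb R^n)}<\eta\le\capa(Z)$ and $\psi\ge1$ a.e. in a neighbourhood of $\bigcup E_k$. By (C1), $\psi<1$ on a subset of $Z$ of positive capacity. Let $\varphi\ge0$ be smooth, equal to $0$ on $\Gamma_0$ and to $1$ on $Z$. Then $b+\varphi(1-\psi)_+$ belongs to $K$. It does not equal $b$ q.e. on $Z$, so it is not in $\oK$.
\end{proof}

\noindent\textbf{Remark 2.} In case a), Lemma \ref{mosco} shows that the optimal controls of $(P^\beta)$, for constant $\beta\in[0,\infty)$, form a continuous curve which starts at $g_{op}$ and tends to $\bar g_{op}$. If $q\ge0$, these endpoints differ. The discrete optimal controls along one path then have a continuum of strong cluster points.

\medskip\noindent\textbf{Remark 3.} The hypothesis $\capa(Z)>0$ in b) is necessary, by Remark 1. It allows $Z$ to have Hausdorff dimension $n-2$: a Cantor set in a face, of positive and finite Hausdorff measure for the gauge $r^{n-2}/\log^2r$, has positive capacity \cite[Chapter 5]{AH}. The relative boundary of $\Gamma_1$ is contained in the union of $Z$, of the relative boundaries of the faces and of countably many $(n-2)$-spheres. Its dimension then does not exceed that of a smooth interface.

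\medskip We can now answer the question of the Introduction.

\begin{theorem}\label{main}
Let the meshes be quasi-uniform, and let $(h_j,\alpha_j)\to(0,\infty)$. The following statements are equivalent.

i) The sequence $\alpha_jh_j$ is bounded if $n\ge3$, and the sequence $\log\alpha_j/|\log h_j|$ is bounded if $n=2$.

ii) For every portion $\Gamma_1$ and all $b,M>0$ and $q\in Q$, any optimal pairs of $(P_{h_j\alpha_j})$ converge to $(g_{op},u_{op})$ strongly in $H\times V$.

iii) For $q=0$, for some $b,M>0$, and for every relatively open portion whose relative boundary has Hausdorff dimension at most $n-2$, some choice of optimal controls of $(P_{h_j\alpha_j})$ converges to $g_{op}$ weakly in $H$.
\end{theorem}

\begin{proof}
Statement i) is \eqref{A}, so it implies ii) by Theorem \ref{suff}. Clearly ii) implies iii). If i) fails, take the portion of Theorem \ref{wrong} b), with $Z$ as in Remark 3. Along a subsequence, any discrete optimal controls converge strongly to $\bar g_{op}$. By Lemma \ref{differ}, $\bar g_{op}\ne g_{op}$ for $q=0$ and all $b,M>0$. So iii) fails.
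\end{proof}

\section{Conclusion}

For an arbitrary portion, the square diagram of \cite{OT} has to be replaced by the one in Fig.~1, which has five vertices. The problems $(P)$ and $(\oP)$ have the same constraint set exactly when \eqref{W} holds, and the square is then recovered. On quasi-uniform meshes, the diagonal leads to $(P)$ for every portion exactly under \eqref{A}. On any other path there is a portion for which $(\oP)$ and all the intermediate problems $(P^\beta)$ are subsequential limits. We have not determined all the other subsequential limits which may occur.

\[
\begin{array}{ccccc}
(P_\alpha)&\xleftarrow{\quad h\to0\quad}&(P_{h\alpha})&\xrightarrow{\quad\alpha\to\infty\quad}&(P_h)\\[3mm]
&{\scriptstyle\alpha\to\infty}\ \searrow&\quad\Big\downarrow\ \text{\scriptsize\eqref{A}}&&\qquad\Big\downarrow\ {\scriptstyle h\to0}\\[3mm]
&&(P)&&(\oP)
\end{array}
\]
\begin{center}
\emph{Fig.~1: Limits which hold for every portion of positive measure}
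\end{center}

\end{document}
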